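# Resonance walls in sampled-data extremum seeking of limit-cycling plants via stochastic approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether stochastic approximation averages out the steady-state oscillation of a plant's output as it does measurement noise. The plants are smooth and finite-dimensional, with an exponentially stable limit cycle whose frequency has nonzero gradient in the input. The step and probing gains are proportional to $j^{-\alpha}$ and $j^{-\gamma}$ and satisfy the standard conditions. It is shown that probing can turn resonant levels of the frequency into *walls*, whose crossing probability tends to zero as the gains decrease. For the finite-difference method, every rational resonance on which an explicit coefficient has a strict sign is a wall, whatever the exponents. For random directions and simultaneous perturbation there is a threshold. If $\alpha>4\gamma$, a coupling coefficient is nonzero and the waiting time $T$ is long, then there are walls spaced $2\pi/T$ apart. If $\alpha<4\gamma$ and Gaussian measurement noise is present, the iterates follow the phase-averaged differential equation through all resonances. With random waiting times, these two methods do so for all standard exponents, with gradient bias $O(1/T)$.

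*Keywords:* Extremum seeking; Sampled-data control; Stochastic approximation; Limit cycles; Resonance

## 1. Introduction

A sampled-data extremum seeker holds the input of a plant constant for a waiting time $T$, reads the output, and passes the reading to an optimisation algorithm (Teel & Popović, 2001). Khong, Tan, Manzie, and Nešić (2015) study this loop with finite-difference (FDSA), random directions (RDSA) and simultaneous perturbation (SPSA) stochastic approximation. They admit general attractors, but require the output to be constant on each attractor. On a limit cycle this excludes any ripple in the output. Since the algorithms already cope with zero-mean measurement errors, it is natural to ask whether the requirement is needed. Do they average out the ripple and minimise the mean output?

Earlier designs for oscillating plants process the ripple before optimising. They use an amplitude detector (Wang & Krstić, 2000), a moving average over a known period (Haring, van de Wouw, & Nešić, 2013), or a dynamic cost function (Hazeleger, Haring, & van de Wouw, 2020). For the unmodified algorithms, existing theory might suggest a positive answer, because randomised probing tolerates nearly arbitrary disturbances that are independent of the probes (Granichin, 2002; Polyak & Tsybakov, 1990). A ripple is not such a disturbance: each probe shifts its phase, and the shift never decays. The theory for Markovian disturbances (Benveniste, Métivier, & Priouret, 1990) needs regular solutions of a Poisson equation, which here can be singular at a dense set of inputs. Quasi-stochastic approximation (Lauand & Meyn, 2022) treats frequencies fixed by the designer.

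This paper answers the question for smooth plants with an exponentially stable limit cycle of frequency $\omega(u)$, where $\nabla\omega\neq0$. The number of inputs is arbitrary, and the gains are standard power laws with exponents $\alpha$ and $\gamma$.

- For FDSA, each rational resonance satisfying a sign condition blocks the iterates, for all exponents (Theorem 9). Such resonances can be dense.
- For RDSA and SPSA with $\alpha>4\gamma$, a nonzero coupling coefficient and large $T$, every level $T\omega\in2\pi\mathbb Z$ blocks the iterates (Theorem 12). A longer wait then confines the frequency more tightly.
- For RDSA and SPSA with $\alpha<4\gamma$ and Gaussian measurement noise, averaging is valid with no nonresonance condition. It is valid for all exponents if the waiting time is random (Theorem 14).

The case $\alpha=4\gamma$ with a fixed waiting time is left open.

Trollberg and Jacobsen (2018) find spurious stationary solutions of sinusoidal extremum seeking, caused by phase lag about an equilibrium. The mechanism here is closer to capture into and repulsion from resonance in mechanics (Dolgopyat, 2012; Neishtadt, 2014), and to injection pulling (Adler, 1946). The ability of noise to release a system from resonance is known for differential equations (Freidlin & Wentzell, 2003; Lingala, Namachchivaya, & Pavlyukevich, 2015). In the present loop the pulling and the effect of the noise both vanish, at rates set by the gains, and their competition produces the threshold. The proofs use perturbed test functions (Kushner & Yin, 2003). Random sampling as a defence against aliasing goes back to Shapiro and Silverman (1960).

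Sections 2 and 3 describe the plants and the closed loop. Section 4 treats FDSA, and Section 5 the randomised methods. Section 6 exhibits all the behaviours on one plant, and Section 7 concludes.

## 2. Dynamical systems

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a function $g$ of $\varphi\in\mathbb T$ and other variables, $g'$, $\langle g\rangle$ and $\hat g_k$ denote its derivative, mean and Fourier coefficients with respect to $\varphi$. Smooth means $C^\infty$. Consider

$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$

where $f$ and $h$ are smooth and $u$ lies in an open set $U\subset\mathbb R^m$. The state has finitely many coordinates, some of which may be angles. Write $\Phi^u_t$ for the flow under a constant input, and fix a compact convex operating region $\mathcal V\subset U$.

**Assumption 1.** There are a compact set $X$ and constants $T_0,\lambda>0$ such that:

(i) $\Phi_t^u(X)\subset X$ for all $t\ge T_0$ and $u\in U$.

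(ii) For each $u\in U$, the set $X$ contains an exponentially stable periodic orbit $\Gamma(\cdot,u)$ and lies in its basin. The parametrisation $\Gamma$, the frequency $\omega(u)>0$ and the asymptotic phase $\Theta(x,u)\in\mathbb T$ are smooth, with
$$\Theta(\Gamma(\varphi,u),u)=\varphi,\qquad \Theta(\Phi^u_tx,u)=\Theta(x,u)+\omega(u)t.$$

(iii) The transient $Z_t(x,u):=\Phi_t^ux-\Gamma(\Theta(x,u)+\omega(u)t,u)$ and its first derivatives in $(x,u)$ are $O(e^{-\lambda t})$, uniformly on a neighbourhood of $X\times\mathcal V$.

(iv) $\nabla\omega\ne0$ on $\mathcal V$.

**Remark 2.** The regularity in (ii) and (iii) is the usual description of a hyperbolic cycle by isochrons; see Guckenheimer (1975). Unlike Khong et al. (2015, Assumption 2(iii)), Assumption 1 lets $h$ vary along the attractor.

Define the output waveform, the objective, and the phase shift per unit input step by
$$P(\varphi,u):=h(\Gamma(\varphi,u)),\qquad Q(u):=\langle P\rangle,\qquad A(\varphi,u):=(\nabla_u\Theta)(\Gamma(\varphi,u),u)\in\mathbb R^m .$$
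The second argument is often omitted.

## 3. Sampled-data extremum seeking framework

Fix $T\ge T_0$. Iteration $j$ begins with plant state $x_j$ and estimate $\theta_j$. A *probe pair* in direction $d$ holds $\theta_j+d$ and then $\theta_j-d$, each for time $T$. It returns the outputs $y^+$ and $y^-$ at the ends of the two holds. All readings carry independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma\ge0$. The plant is never reset.

**Assumption 3.** The gains are $a_j=aj^{-\alpha}$ and $c_j=cj^{-\gamma}$, where $a,c,\gamma>0$ and $\gamma+\frac12<\alpha\le1$.

This is Assumption 9(i) of Khong et al. (2015) for power laws. Put $s_j:=a_j/c_j$. FDSA applies the pairs $d=c_je_p$ for $p=1,\dots,m$ in order, and sets
$$\theta_{j+1}=\theta_j-\tfrac12s_j\sum_{p=1}^m(y_j^{p+}-y_j^{p-})e_p.\tag{2}$$
The randomised methods apply one pair $d=c_j\Delta_j$ and set
$$\theta_{j+1}=\theta_j-\tfrac12s_j(y_j^+-y_j^-)\Delta_j.\tag{3}$$
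The $\Delta_j$ are i.i.d., bounded, independent of the noise, and have mean zero and covariance $I$. This covers SPSA with entries $\pm1$ and RDSA on the sphere of radius $\sqrt m$.

A run starts at an index $N$ large enough for all probes about $\mathcal V$ to lie in $U$. It is stopped at $\tau:=\inf\{j:\theta_j\notin\mathcal V\}$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$, uniformly in $(x_N,\theta_N)\in X\times\mathcal V$.

Expectation given the history before iteration $j$ is denoted $E_j$. The notation $p_j\ll q_j$ means $p_j/q_j=O(j^{-\delta})$ for some $\delta>0$, and $\tilde O$ hides powers of $\log j$. All order estimates are uniform in $N$, the initial condition and the sample path. Assumption 3 implies $\alpha>2\gamma$ and
$$s_j\ll c_j,\qquad s_j^2\ll a_j,\qquad 1/j=O(a_j).$$

In proofs of w.h.p. statements, any error in iteration $j$ whose modulus exceeds $\log j$ is replaced by zero. W.h.p. this does not alter the run. The errors remain centred, and $\theta_{j+1}-\theta_j=\tilde O(s_j)$.

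Set
$$\varphi_j:=\Theta(x_j,\theta_j),\qquad w:=T\omega(\theta),\qquad D(\varphi,\theta):=A(\varphi)-2A(\varphi+w)+A(\varphi+2w).$$
Assumptions 1 and 3 are in force throughout.

**Lemma 4.** *For $N+\log^2N\le j<\tau$, one has $x_j=\Gamma(\varphi_j,\theta_j)+O(c_j)$. A probe pair in iteration $j$ changes the phase $\Theta(\cdot,\theta_j)$ from its initial value $\varphi$ to*
$$\varphi+2T\omega(\theta_j)+d\cdot D(\varphi,\theta_j)+O(c_j^2).$$
*The same holds if the waiting time varies between iterations within a compact subset of $[T_0,\infty)$.*

**Proof.** Let $r(x,u)$ be the distance from $x$ to $\Gamma(\Theta(x,u),u)$, and put $r_j:=r(x_j,\theta_j)$. Since $Z_t$ vanishes on the orbit, Assumption 1(iii) gives $r(\Phi^u_tx,u)\le Ce^{-\lambda t}r(x,u)$.

During any fixed number $n$ of iterations the input differs from $\theta_j$ by $O(c_j)$. For a suitable $n$, Lipschitz dependence on the input therefore gives $r_{j+n}\le\frac12r_j+O(c_j)$. Hence $r_j=O(2^{-(j-N)/n}+c_j)$, which proves the first claim.

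For a pair starting at $x$, put $x^+:=\Phi_T^{\theta+d}x$ and $x^-:=\Phi_T^{\theta-d}x^+$. By Assumption 1(ii), $\Theta(x^-,\theta)-\Theta(x,\theta)-2w$ equals
$$\begin{aligned}\Psi(x,\theta,d):={}&T\big(\omega(\theta+d)+\omega(\theta-d)-2\omega(\theta)\big)+[\Theta(x,\theta+d)-\Theta(x,\theta)]\\&+[\Theta(x^+,\theta-d)-\Theta(x^+,\theta+d)]+[\Theta(x^-,\theta)-\Theta(x^-,\theta-d)].\end{aligned}\tag{4}$$
The points $x,x^+,x^-$ lie within $O(c_j)$ of $\Gamma(\varphi),\Gamma(\varphi+w),\Gamma(\varphi+2w)$. Expanding the three brackets gives the second claim. All estimates are uniform over compact sets of waiting times. □

The first $\log^2N$ iterations move $\theta$ by $o(1)$ and have total gain $o(1)$. They are disregarded in the proofs below.

**Definition 5.** A number $\omega_0$ is a *wall* if, for every $\eta>0$, w.h.p. the set $\{\omega(\theta_j):N\le j<\tau\}$ does not meet both $(-\infty,\omega_0-\eta]$ and $[\omega_0+\eta,\infty)$.

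**Proposition 6.** *Let $\ell\ge0$, and suppose every subinterval of $\omega(\mathcal V)$ longer than $\ell$ contains a wall. Then, for each $\eta>0$, w.h.p.*
$$\sup_{N\le j<\tau}|\omega(\theta_j)-\omega(\theta_N)|\le\ell+\eta.\tag{5}$$
*If $\sigma>0$, then (5) also has positive probability for every fixed $N$ and initial condition. If $\ell=0$, then for every fixed $N$ the sequence $\omega(\theta_j)$ converges almost surely on $\{\tau=\infty\}$.*

**Proof.** Choose finitely many walls that meet every subinterval of length $\ell+\eta/2$. If (5) fails, one of them is crossed with margin $\eta/4$. This proves the first claim.

Now fix $N$, and apply the first claim from a large index $n$ by the Markov property. If $\sigma>0$, the Gaussian errors make the first $n-N$ increments as small as desired with positive probability, which gives the second claim. If $\ell=0$, letting $n\to\infty$ shows that $\omega(\theta_j)$ is almost surely Cauchy on $\{\tau=\infty\}$. □

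Two martingale estimates are needed. In both, $\bar M_j$ and $\rho_j$ are positive deterministic sequences with $\bar M_j^2\ll\rho_j$.

**Lemma 7.** *Let $M_j$ be real martingale differences with $|M_j|\le\bar M_j$. For every $\eta>0$, w.h.p.*
$$\sum_{l=n}^{j-1}(M_l-\eta\rho_l)<\eta\quad\text{for all }j>n\ge N.$$

**Proof.** For $l\ge n$ one has $\bar M_l^2\le Cn^{-\delta}\rho_l$. Put $t:=2\eta n^\delta/C$. By Hoeffding's lemma, $\exp\big(t\sum_{l=n}^{j-1}(M_l-\eta\rho_l)\big)$ is a supermartingale in $j$. The maximal inequality bounds the failure probability for this $n$ by $\exp(-2\eta^2n^\delta/C)$. Sum over $n\ge N$. □

**Lemma 8.** *Let $I$ be a compact interval of positive length. Let $\nu_j$ and $z_j=\nu_j+o(1)$ be adapted sequences with $|\nu_{j+1}-\nu_j|\le o(1)(1+|\nu_j|)$. Suppose that, whenever $j<\tau$ and $\nu_j\in I$,*
$$E_jz_{j+1}-z_j\le-\rho_j,\qquad |z_{j+1}-E_jz_{j+1}|\le\bar M_j.$$
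*Then w.h.p. $\nu_j$ does not pass from below $I$ to above $I$ before $\tau$. If instead the drift is at least $\rho_j$, the opposite passage is excluded.*

**Proof.** An upward passage yields $n<j$ with $\nu_n,\dots,\nu_{j-1}\in I$ and $z_j-z_n\ge|I|-o(1)$. Put $M_l:=z_{l+1}-E_lz_{l+1}$ when $l<\tau$ and $\nu_l\in I$, and $M_l:=0$ otherwise. Then $\sum_{l=n}^{j-1}(M_l-\rho_l)\ge|I|-o(1)$. Lemma 7 with $\eta<\min\{1,|I|/2\}$ excludes this w.h.p. The other case is symmetric. □

## 4. Finite difference (FDSA)

In this section $\Omega(\theta):=2mT\omega(\theta)$ is the nominal phase advance per iteration. Define
$$\begin{aligned}G(\varphi,\theta)&:=-\tfrac12\sum_{p=1}^m\partial_p\Omega\,\big[P(\varphi+(2p-1)w)-P(\varphi+2pw)\big],\\K(\varphi,\theta)&:=\sum_{p=1}^mD_p(\varphi+2(p-1)w).\end{aligned}$$
Thus $G$ describes the action of the ripple on the frequency, and $K$ the action of the probes on the phase. Note that $\langle G\rangle=0$.

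Given $\omega_0$ with $T\omega_0\in\pi\mathbb Q$, call $k\in\mathbb Z$ *resonant* if $2mkT\omega_0\in2\pi\mathbb Z$, and define the real function
$$\kappa(\theta):=\sum_{k\text{ resonant}}\hat G_k(\theta)\hat K_{-k}(\theta).\tag{6}$$

**Theorem 9.** *Let $T\ge T_0$, $\sigma\ge0$ and $T\omega_0\in\pi\mathbb Q$. If $\kappa$ is strictly positive throughout $\{\theta\in\mathcal V:\omega(\theta)=\omega_0\}$, or strictly negative throughout it, then $\omega_0$ is a wall for FDSA. This holds for all gains in Assumption 3.*

No condition is placed on $\nabla Q$. The proof shows that the effective drift has a pole at the resonance, which dominates any gradient.

**Proof.** Let $v(\theta):=\Omega(\theta)-2mT\omega_0$ and $v_j:=v(\theta_j)$. Lemma 4 and (2) give
$$\begin{aligned}\varphi_{j+1}&=\varphi_j+\Omega(\theta_j)+c_jK(\varphi_j,\theta_j)+\tilde O(c_j^2+s_j),\\v_{j+1}&=v_j+s_jG(\varphi_j,\theta_j)+O(a_j)+M_j,\end{aligned}\tag{7}$$
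where $M_j=\tilde O(s_j)$ is a martingale difference. Take $b_j:=j^{-\delta}$, with $\delta>0$ so small that
$$c_j+s_j/c_j\ll b_j^3.\tag{8}$$

On the region $b_j/2\le|v|\le3b_j$, define
$$\mathcal S_jH:=\sum_{0<|k|\le b_j^{-1/2}}\frac{\hat H_k(\theta)e^{ik\varphi}}{1-e^{ik\Omega(\theta)}}.$$
In this sum $|kv|\le3b_j^{1/2}$. For large $j$, the resonant denominators therefore have modulus at least $b_j/4$, and the others are bounded away from zero. Set
$$\chi_j:=\mathcal S_jG,\qquad H_j(\varphi):=\chi_j'(\varphi+\Omega)K(\varphi),\qquad\tilde\chi_j:=\mathcal S_jH_j.$$
The functions $\chi_j$ and $H_j$ are $O(b_j^{-1})$, with $\theta$-gradients $O(b_j^{-2})$. The function $\tilde\chi_j$ is $O(b_j^{-2})$, with $\theta$-gradient $O(b_j^{-3})$. The same bounds hold after any fixed number of $\varphi$-derivatives.

Consequently, the Fourier tails beyond $b_j^{-1/2}$ are smaller than any power of $1/j$. Replacing $j$ by $j+1$ thus changes $\chi_j$ and $\tilde\chi_j$ by $O(j^{-2})$, and
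$$(\mathcal S_jH)(\varphi+\Omega)-(\mathcal S_jH)(\varphi)=\langle H\rangle-H(\varphi)+O(j^{-2})\quad\text{for }H=G,\ H_j.\tag{9}$$

Put $\nu_j:=v_j/b_j$, and define
$$z_j:=\big(v_j+s_j\chi_j(\varphi_j,\theta_j)+a_j\tilde\chi_j(\varphi_j,\theta_j)\big)/b_j$$
when $\frac12\le|\nu_j|\le3$, and $z_j:=\nu_j$ otherwise. Then $z_j=\nu_j+o(1)$, and $\nu_j$ satisfies the increment condition of Lemma 8.

Suppose $1\le|\nu_j|\le2$. By (7), (9) and Taylor's formula, the increments of the two correction terms in the numerator of $z_j$ are
$$-s_jG+a_jH_j+\tilde O\big(a_j(c_j+s_j/c_j)b_j^{-2}\big)\quad\text{and}\quad a_j(\langle H_j\rangle-H_j)+\tilde O(a_jc_jb_j^{-3}).$$
The remainders include the changes of $s_j$ and $a_j$, and are $o(a_j)$ by (8). Adding the second line of (7) gives
$$b_{j+1}z_{j+1}-b_jz_j=a_j\langle H_j\rangle+O(a_j)+M_j.$$

Next,
$$\langle H_j\rangle=\sum_{0<|k|\le b_j^{-1/2}}\frac{ike^{ik\Omega}}{1-e^{ik\Omega}}\,\hat G_k\hat K_{-k}=-\frac{\kappa(\theta_j)}{v_j}+O(1),$$
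because the fraction is $-1/v_j+O(|k|)$ for resonant $k$, and $O(|k|)$ otherwise. It follows that
$$E_jz_{j+1}-z_j=-\frac{a_j}{b_j^2}\Big(\frac{\kappa(\theta_j)}{\nu_j}+o(1)\Big),\qquad z_{j+1}-E_jz_{j+1}=\tilde O(s_j/b_j).$$

By compactness, $\kappa$ keeps its sign and is bounded away from zero near the level set. The drift therefore has opposite strict signs on $[1,2]$ and $[-2,-1]$. Since $s_j^2\ll a_j$, Lemma 8 applies to both intervals. One blocks upward passages and the other blocks downward passages. A crossing of $\omega_0$ with fixed margin must pass through both, so $\omega_0$ is a wall. □

**Corollary 10.** *Let $m=1$. Suppose that, for infinitely many integers $q\ge1$, the function*
$$\kappa_q:=\sum_{l\text{ odd}}\hat P_{lq}\hat A_{-lq}$$
*has at most countably many zeros in $\mathcal V$. Then, for all but countably many $T\ge T_0$, the walls of FDSA are dense in $\omega(\mathcal V)$. For these $T$ and every $\eta>0$, w.h.p. $|\theta_j-\theta_N|\le\eta$ for all $N\le j<\tau$.*

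**Proof.** Exclude the countably many $T$ for which $T\omega\in\pi\mathbb Q$ at one of the zeros in question. Let $T\omega_0=\pi p/q$, with $q$ as in the statement and $p$ coprime to $2q$.

The resonant $k$ satisfy $e^{ikw}=\pm1$ on this level, and the value $-1$ occurs exactly for the odd multiples of $q$. Those with value $+1$ do not contribute to (6). Hence $\kappa=8T(d\omega/d\theta)\kappa_q\ne0$ on the level, and Theorem 9 applies.

By inclusion–exclusion, the number of integers coprime to $2q$ in an interval of length $2q\eta$ differs from $\eta$ times Euler's totient of $2q$ by at most the number of divisors of $2q$. It is therefore positive for large $q$, so the walls are dense. Apply Proposition 6, noting that $\omega$ is strictly monotone on $\mathcal V$. □

## 5. Random directions and simultaneous perturbation

From now on $\Omega(\theta):=2T\omega(\theta)$. With $x^\pm$ and $\Psi$ as in (4), define
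$$F(\varphi,\theta):=\tfrac12\nabla_d\big(h(x^+)-h(x^-)\big),\qquad L(\varphi,\theta):=\tfrac12\operatorname{tr}\nabla_d^2\Psi,$$
both evaluated at $x=\Gamma(\varphi,\theta)$ and $d=0$. Also put
$$B(t,\theta):=\langle P'(\cdot+t)A\rangle,\qquad\beta_j:=\varphi_{j+1}-\varphi_j-\Omega(\theta_j).$$

**Lemma 11.** *The iteration (3) satisfies*
$$\begin{aligned}E_j\theta_{j+1}-\theta_j&=-a_jF(\varphi_j,\theta_j)+O(a_jc_j),\\\beta_j&=c_j\Delta_j\cdot D(\varphi_j,\theta_j)+\tilde O(c_j^2+s_j),\\E_j\beta_j&=c_j^2L(\varphi_j,\theta_j)+\tilde O(c_j^3+s_j).\end{aligned}\tag{10}$$
*As $T\to\infty$, uniformly on $\mathbb T\times\mathcal V$,*
$$\begin{aligned}F&=\tfrac12TP'(\varphi+w)\nabla\omega+O(1),\\L&=T\operatorname{tr}\nabla^2\omega-2T\,\nabla\omega\cdot A'(\varphi+w)+O(1),\\\langle F\rangle&=\nabla Q+\tfrac32B(w)-\tfrac12B(2w)+O(Te^{-\lambda T}).\end{aligned}\tag{11}$$

**Proof.** One has $\beta_j=\Psi(x_j,\theta_j,c_j\Delta_j)+\tilde O(s_j)$. Expand this expression and (3) in $d=c_j\Delta_j$ at the actual state $x_j$. Take expectations using the first two moments of $\Delta_j$, and then use Lemma 4 to replace $x_j$ by $\Gamma(\varphi_j,\theta_j)$. This gives (10).

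At $x=\Gamma(\varphi,\theta)$ and $d=0$, Assumption 1(ii)–(iii) and the chain rule give
$$\begin{aligned}\partial_dx^+&=\Gamma'(\varphi+w)\big(A(\varphi)+T\nabla\omega\big)^{\top}+\partial_u\Gamma(\varphi+w)+O(e^{-\lambda T}),\\\partial_dx^-&=\Gamma'(\varphi+2w)\big(A(\varphi)-2A(\varphi+w)\big)^{\top}-\partial_u\Gamma(\varphi+2w)+O(Te^{-\lambda T}).\end{aligned}$$
In the second line, the terms $\pm T\nabla\omega$ from the two holds have cancelled. Hence
$$\begin{aligned}2F={}&\nabla_uP(\varphi+w)+\nabla_uP(\varphi+2w)+P'(\varphi+w)\big(A(\varphi)+T\nabla\omega\big)\\&-P'(\varphi+2w)\big(A(\varphi)-2A(\varphi+w)\big)+O(Te^{-\lambda T}),\end{aligned}$$
which yields the first and third lines of (11).

Each bracket in (4) vanishes at $d=0$ whatever the state. Its second derivative at $d=0$ therefore involves only first derivatives of $x^\pm$. The first and third brackets contribute $O(1)$ to $L$. The quadratic part of the middle bracket is
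$$-2T\,(d\cdot A'(\varphi+w))(d\cdot\nabla\omega)+O(|d|^2).$$
Together with the first term of (4), this gives the formula for $L$. □

### 5.1. Walls for $\alpha>4\gamma$

Randomisation removes the mean first-order phase shift that produces the walls of FDSA. The second-order shift $c_j^2L$ remains. Its coupling to the ripple is measured by
$$\Lambda(\theta):=\langle P'\;\nabla\omega\cdot A'\rangle .$$

**Theorem 12.** *Suppose $\Lambda\ne0$ on $\mathcal V$. There is a $T_1$, depending only on the plant and $\mathcal V$, with the following property. If $T\ge T_1$, $\sigma\ge0$ and $\alpha>4\gamma$, then every $\omega_0\in(2\pi/T)\mathbb Z$ is a wall for (3). In particular, Proposition 6 applies with $\ell=2\pi/T$.*

**Proof.** In this proof let $G:=-\nabla\Omega\cdot F$ and $\nu_\pm:=\pm T^{3/2}$. Since $L=O(T)$, the functions $\nu_\pm+L$ have no zeros for large $T$. Define
$$\bar G_\pm(\theta):=\frac{\langle G/(\nu_\pm+L)\rangle}{\langle1/(\nu_\pm+L)\rangle}.$$
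The normalised weight in this average is $1-(L-\langle L\rangle)/\nu_\pm+O(1/T)$. By (11), $G=-T^2|\nabla\omega|^2P'(\varphi+w)+O(T)$. Therefore
$$\bar G_\pm=\langle G\rangle-\frac{\langle G\,(L-\langle L\rangle)\rangle}{\nu_\pm}+O(T)=\mp2T^{3/2}|\nabla\omega|^2\Lambda+O(T).$$
Choose $T_1$ so that $\bar G_+$ and $\bar G_-$ have opposite strict signs on $\mathcal V$ for all $T\ge T_1$, and fix such a $T$.

By the definition of $\bar G_\pm$, there are smooth functions $\chi_\pm(\varphi,\theta)$, periodic in $\varphi$, with
$$(\nu_\pm+L)\chi_\pm'=\bar G_\pm-G.\tag{12}$$
Take compact intervals $I_\pm$ about $\nu_\pm$ on which $|\nu-\nu_\pm|\max|\chi_\pm'|\le\frac12\min|\bar G_\pm|$. For either sign, set
$$\nu_j:=\frac{\Omega(\theta_j)-2T\omega_0}{c_j^2},\qquad z_j:=\nu_j+\frac{a_j}{c_j^4}\chi_\pm(\varphi_j,\theta_j).$$

The hypothesis $\alpha>4\gamma$ says that $a_j\ll c_j^4$, or equivalently $s_j\ll c_j^3$. Thus $z_j=\nu_j+o(1)$, and $\nu_j$ satisfies the increment condition of Lemma 8.

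Suppose $\nu_j\in I_\pm$. Then $w$ is within $O(c_j^2)$ of $2\pi\mathbb Z$, so $D=O(c_j^2)$. Taking phase increments modulo $2\pi$, (10) gives
$$\varphi_{j+1}-\varphi_j=\tilde O(c_j^2),\qquad E_j(\varphi_{j+1}-\varphi_j)=c_j^2\big(\nu_j+L+o(1)\big).$$
Since $s_j^2\ll a_j$ and $1/j\ll a_j/c_j^2$, it also gives
$$E_j\nu_{j+1}-\nu_j=\frac{a_j}{c_j^2}\big(G+o(1)\big).$$
Taylor's formula and (12) now yield
$$E_jz_{j+1}-z_j=\frac{a_j}{c_j^2}\big(\bar G_\pm(\theta_j)+(\nu_j-\nu_\pm)\chi_\pm'+o(1)\big),\qquad z_{j+1}-E_jz_{j+1}=\tilde O(a_j/c_j^3).$$

The ratio of the squared fluctuation to the drift is $\tilde O(a_j/c_j^4)\ll1$. By Lemma 8, one of the intervals $I_\pm$ blocks upward passages and the other blocks downward passages. Hence $\omega_0$ is a wall. □

**Remark 13.** The exponent pairs $(0.602,0.101)$ and $(1,1/6)$ discussed by Spall (2003) satisfy $\alpha>4\gamma$. So do the pairs $(1,0.01)$ and $(0.6,0.01)$ used by Khong et al. (2015). The original pair $(1,1/3)$ of Kiefer and Wolfowitz (1952) lies on the other side of the threshold.

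### 5.2. Averaging through resonances

Two cases of (3) are considered:

- **(a)** The waiting time is $T$, with $\alpha<4\gamma$ and $\sigma>0$.
- **(b)** Both holds of iteration $j$ last $T_j$, where the $T_j$ are independent, uniform on $[T,2T]$, and independent of the probes and noise. Any gains in Assumption 3 and any $\sigma\ge0$ are allowed.

In case (b), $F$ is replaced by its expectation over the waiting time. In both cases put
$$\bar F:=\langle F\rangle,\qquad\delta_T:=\max_{\mathcal V}|\bar F-\nabla Q|.$$

**Theorem 14.** *In either case, for every $T\ge T_0$ and $\eta>0$, w.h.p.*
$$\Big|\theta_j-\theta_n+\sum_{l=n}^{j-1}a_l\bar F(\theta_l)\Big|\le\eta\Big(1+\sum_{l=n}^{j-1}a_l\Big)\quad\text{for all }N\le n<j\le\tau.\tag{13}$$
*As $T\to\infty$, one has $\delta_T\le2\max|B|+O(Te^{-\lambda T})$ in case (a), and $\delta_T=O(1/T)$ in case (b).*

**Proof.** The bounds on $\delta_T$ follow from (11). For (b), note that $B(\cdot,\theta)$ is periodic with mean zero, so its average over an interval of length at least $T\omega$ is $O(1/T)$.

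Call a sequence $\xi_j$ *negligible* if, for every $\eta>0$, w.h.p. all the sums $|\sum_{l=n}^{j-1}\xi_l|$ are bounded by the right side of (13). Finite sums of negligible sequences are negligible, as is any sequence that is $o(a_j)$. So is $\xi_j$ if, for every $\eta>0$, there are negligible $\xi^1_j,\xi^2_j$ with $|\xi_j-\xi^1_j|\le\eta a_j+\xi^2_j$.

By Lemma 7, martingale differences whose squares are $\ll a_j$ are negligible. Telescoping then gives the following rule for adapted $V_j$:
$$V_j=o(1)\ \text{ and }\ |V_{j+1}-E_jV_{j+1}|^2\ll a_j\quad\Longrightarrow\quad E_jV_{j+1}-V_j\text{ is negligible}.\tag{14}$$

By (10) and $s_j^2\ll a_j$, the sequence $\theta_{j+1}-\theta_j+a_jF(\varphi_j,\theta_j)$ is negligible. The Fourier series of $F$ converges uniformly. It therefore suffices to prove that
$$a_jg(\theta_j)e^{ik\varphi_j}\tag{15}$$
is negligible for each fixed $k\ne0$ and smooth $g$.

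*Case (b).* The smooth function $\zeta(\theta):=Ee^{2ikT_j\omega(\theta)}$ has modulus $|\sin(kT\omega)/(kT\omega)|<1$. Put $V_j:=a_jg(\theta_j)e^{ik\varphi_j}/(1-\zeta(\theta_j))$. By Lemma 4,
$$E_jV_{j+1}-V_j=-a_jg(\theta_j)e^{ik\varphi_j}+o(a_j).$$
Since $V_j=O(a_j)$, rule (14) applies.

*Case (a): reduction to the time spent near resonance.* Put $t_j:=c_ja_j^{-1/4}$ and $b_j:=a_j^{3/4}/c_j$. Then $b_j\ll1$, and $t_j\ll1$ because $\alpha<4\gamma$. Direct calculation gives
$$\frac{c_j^2}{b_j}=t_j^3,\qquad\frac{a_j}{b_j^2}=t_j^2,\qquad\frac{s_j^2}{b_j^3}=\frac{a_jb_j}{s_j^2}=t_j,\qquad\frac{s_j}{b_j}=a_j^{1/4}.\tag{16}$$
Define
$$V_j:=\frac{a_jg(\theta_j)e^{ik\varphi_j}}{1+b_j-e^{ik\Omega(\theta_j)}}=O(a_j/b_j)=o(1).$$
The $\theta$-derivatives of order $r\le2$ of $g/(1+b_j-e^{ik\Omega})$ are $O(b_j^{-r-1})$. Expand $V_{j+1}$ in $\theta_{j+1}-\theta_j$ and $\beta_j$, with second-order remainder. Using (10), $c_js_j=a_j$ and (16),
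$$E_jV_{j+1}=e^{ik\Omega(\theta_j)}V_j+a_j\tilde O\Big(\frac{c_j^2+s_j}{b_j}+\frac{a_j}{b_j^2}+\frac{s_j^2}{b_j^3}+\frac1{jb_j}\Big)=e^{ik\Omega(\theta_j)}V_j+o(a_j).$$
Similarly,
$$|V_{j+1}-E_jV_{j+1}|^2=a_j\tilde O\Big(\frac{a_jc_j^2}{b_j^2}+\frac{a_js_j^2}{b_j^4}\Big)\ll a_j.$$
By (14), the sequence
$$(e^{ik\Omega(\theta_j)}-1)V_j=b_jV_j-a_jg(\theta_j)e^{ik\varphi_j}$$
is negligible. It remains to treat $b_jV_j$.

Let $S_j:=\sin(k\Omega(\theta_j)/2)$ and $W_j:=(b_j^2+S_j^2)^{1/2}$. The denominator of $V_j$ has modulus at least $W_j$. Hence, for every $\eta>0$,
$$|b_jV_j|\le Ca_j\frac{b_j}{W_j}\le C\eta a_j+\frac{C}{\eta^2}\,a_j\Big(\frac{b_j}{W_j}\Big)^3.$$
It is thus enough to show that $a_j(b_j/W_j)^3$ is negligible.

*Case (a): the occupation estimate.* One has $S_{j+1}-S_j=\tilde O(s_j)\ll b_j$ and $E_jS_{j+1}-S_j=O(a_j)$. The measurement errors add to $\theta_{j+1}$ a term that is centred given $\Delta_j$ and has covariance at least $C^{-1}s_j^2I$, since $\sigma>0$. Together with $\nabla\omega\ne0$, this gives
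$$E_j(S_{j+1}-S_j)^2\ge C^{-1}s_j^2\quad\text{whenever }|S_j|\le\tfrac12.$$

The function $S\mapsto(b_j^2+S^2)^{1/2}$ has slope at most one in modulus. Between $S_j$ and $S_{j+1}$, its second derivative is at least $b_j^2/(2W_j^3)$ for large $j$. Also $b_j-b_{j+1}=O(a_j)$. Therefore
$$E_jW_{j+1}-W_j\ge\frac{s_j^2b_j^2}{CW_j^3}\,\mathbf 1_{\{|S_j|\le1/2\}}-Ca_j.$$
Multiply by $t_j=a_jb_j/s_j^2$. Since $t_{j+1}-t_j=o(a_j)$, and $b_j/W_j=o(1)$ when $|S_j|>\frac12$, it follows that
$$E_j(t_{j+1}W_{j+1})-t_jW_j\ge C^{-1}a_j(b_j/W_j)^3-o(a_j).$$

Now $t_jW_j=o(1)$, and its fluctuation is $\tilde O(t_js_j)$. The left side is therefore negligible by (14). So is the nonnegative sequence $a_j(b_j/W_j)^3$, and hence so is (15). □

**Corollary 15.** *In either case, suppose that $(\theta-\theta^*)\cdot\nabla Q(\theta)\ge\mu|\theta-\theta^*|^2$ on $\mathcal V$ for some $\mu>0$. Then, for every fixed $N$, almost surely on $\{\tau=\infty\}$,*
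$$\limsup_{j\to\infty}|\theta_j-\theta^*|\le\delta_T/\mu.$$
*Suppose also that a closed ball about $\theta^*$ of radius greater than $\delta_T/\mu$ lies in the interior of $\mathcal V$. Then $\tau=\infty$ w.h.p. for $\theta_N$ in that ball.*

**Proof.** By Theorem 14 and the Markov property, almost surely on $\{\tau=\infty\}$ the bound (13) holds for each $\eta>0$ and all sufficiently large $n$.

The following result of Benaïm (1999, Prop. 4.1 and Thm. 5.7) now applies. Consider a bounded stochastic approximation sequence with a Lipschitz mean field and vanishing, nonsummable gains. If its error sums tend to zero over windows of bounded total gain, then its limit set is compact and invariant under the mean flow.

Here the flow is $\dot\theta=-\bar F(\theta)$. At a point of the limit set farthest from $\theta^*$, invariance forces $(\theta-\theta^*)\cdot\bar F(\theta)=0$. Hence $\mu|\theta-\theta^*|^2\le\delta_T|\theta-\theta^*|$ at that point.

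For the last claim, the ball is forward invariant, and the flow over times at least one maps it into a fixed smaller ball. Split the run into windows of total gain between one and two. By (13) and Gronwall's inequality, the iterates stay within $O(\eta)+o(1)$ of the flow on each window. For small $\eta$, induction over the windows shows that they never leave $\mathcal V$. □

**Remark 16.** The term $O(Te^{-\lambda T})$ in (11) comes from the transients. It enters the recursion multiplied by the nonsummable gain $a_j$. It is therefore retained here, whereas Khong et al. (2015, proof of Thm. 12) discard the corresponding term.

## 6. Example

Let $U=(0,1)^m$, and let $\mathcal V\subset U$ be a closed ball with centre $\theta^*$. For $\varepsilon>0$, consider a rotor with angle $x_0$ together with $m$ first-order lags:
$$\dot x_0=\frac{u_1}{1-u_1\cos x_0},\qquad\dot x_p=u_p-x_p,\qquad y=\sum_{p=1}^m(x_p-\theta_p^*)^2+\varepsilon\sin x_0.\tag{17}$$

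**Proposition 17.** *The plant (17) has $Q(u)=|u-\theta^*|^2$. For every $m\ge1$ and $\varepsilon,\eta>0$, the following hold under Assumption 3.*

*(i) For FDSA with any $T>0$, w.h.p. the first coordinate of $\theta_j$ stays within $\eta$ of its initial value for all $j<\tau$.*

*(ii) For (3) with $\alpha>4\gamma$ and $T$ large, w.h.p. it stays within $2\pi/T+\eta$ of its initial value for all $j<\tau$.*

*(iii) Let $\varepsilon$ be less than the radius of $\mathcal V$, restrict $\theta_N$ to a smaller concentric ball, and let $T$ be large. Then w.h.p. $\tau=\infty$ in cases (a) and (b) of Section 5.2. On this event, $\limsup|\theta_j-\theta^*|$ is almost surely at most $\varepsilon$ in case (a), and $O(1/T)$ in case (b).*

**Proof.** Assumption 1 holds with $X=\mathbb T\times[0,1]^m$, any $T_0>0$, $\lambda=1$, and
$$\Theta=x_0-u_1\sin x_0,\qquad\omega=u_1.$$
Let $g(\varphi,u_1)$ be the value of $\sin x_0$ on the orbit. Then $A=-ge_1$ and $P=|u-\theta^*|^2+\varepsilon g$. Bessel's solution of Kepler's equation gives
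$$g=\sum_{k\ge1}\frac{2J_k(ku_1)}{ku_1}\sin k\varphi,$$
and the first positive zero of $J_k$ exceeds $k$ (Watson, 1944, Sections 17.2 and 15.3). Thus $\langle g\rangle=0$, which identifies $Q$, and $\hat g_k\ne0$ for every $k\ne0$.

Substitution in (6) gives
$$\kappa=-\frac{mT\varepsilon}{2}\sum_{k\text{ resonant}}|\hat g_k|^2\,|1-e^{ikw}|^4.$$
If $T\omega_0=\pi p/q$ with $p$ odd, then $k=q$ is resonant and contributes a nonzero term on that level. These levels are dense, so Theorem 9 and Proposition 6 prove (i).

Next, $\Lambda=-\varepsilon\langle(g')^2\rangle<0$, so Theorem 12 proves (ii).

Finally, $|g|\le1$ and $g$ has total variation $4$ over a period. Hence $|B|\le2\varepsilon/\pi$. Corollary 15 applies with $\mu=2$, and in case (a) it gives the bound $2\varepsilon/\pi+O(Te^{-T})$, which is below $\varepsilon$ for large $T$. This and the bound for case (b) prove (iii). □

When $\sigma>0$, Proposition 6 shows that the confinement in (i) and (ii) also has positive probability for every fixed starting index.

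## 7. Conclusions

An arbitrarily small ripple on a limit cycle can stop stochastic approximation far from the optimum, even when the mean output is quadratic and measurement noise is present. Under the stated nondegeneracy conditions, FDSA meets walls for all standard power-law gains, and RDSA and SPSA meet them when $\alpha>4\gamma$ and the waiting time is long. For the latter two methods, averaging is restored by Gaussian noise with $\alpha<4\gamma$, or by random waiting times. Random waiting also makes the gradient bias vanish as the waiting time grows.

The results are asymptotic, and a wall with a small coefficient may become effective only after very many iterations. Quantitative crossing probabilities, the case $\alpha=4\gamma$, and quasi-periodic or chaotic attractors remain to be studied.

## References

Adler, R. (1946). A study of locking phenomena in oscillators. *Proceedings of the IRE*, 34, 351–357.

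Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709 (pp. 1–68). Springer.

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive algorithms and stochastic approximations*. Springer.

Dolgopyat, D. (2012). Repulsion from resonances. *Mémoires de la Société Mathématique de France*, 128.

Freidlin, M. I., & Wentzell, A. D. (2003). Averaging principle for stochastic perturbations of multifrequency systems. *Stochastics and Dynamics*, 3, 393–408.

Granichin, O. N. (2002). Randomized algorithms for stochastic approximation under arbitrary disturbances. *Automation and Remote Control*, 63, 209–219.

Guckenheimer, J. (1975). Isochrons and phaseless sets. *Journal of Mathematical Biology*, 1, 259–273.

Haring, M., van de Wouw, N., & Nešić, D. (2013). Extremum-seeking control for nonlinear systems with periodic steady-state outputs. *Automatica*, 49, 1883–1891.

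Hazeleger, L., Haring, M., & van de Wouw, N. (2020). Extremum-seeking control for optimization of time-varying steady-state responses of nonlinear systems. *Automatica*, 119, 109068.

Khong, S. Z., Tan, Y., Manzie, C., & Nešić, D. (2015). Extremum seeking of dynamical systems via gradient descent and stochastic approximation methods. *Automatica*, 56, 44–52.

Kiefer, J., & Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, 23, 462–466.

Kushner, H. J., & Yin, G. G. (2003). *Stochastic approximation and recursive algorithms and applications*. Springer.

Lauand, C. K., & Meyn, S. (2022). Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371.

Lingala, N., Namachchivaya, N. S., & Pavlyukevich, I. (2015). Random perturbations of a periodically driven nonlinear oscillator: Escape from a resonance zone. arXiv:1510.08919.

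Neishtadt, A. I. (2014). Averaging, passage through resonances, and capture into resonance in two-frequency systems. *Russian Mathematical Surveys*, 69, 771–843.

Polyak, B. T., & Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26, 126–133.

Shapiro, H. S., & Silverman, R. A. (1960). Alias-free sampling of random noise. *Journal of the Society for Industrial and Applied Mathematics*, 8, 225–248.

Spall, J. C. (2003). *Introduction to stochastic search and optimization*. Wiley.

Teel, A. R., & Popović, D. (2001). Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. In *Proceedings of the American Control Conference* (pp. 2394–2399).

Trollberg, O., & Jacobsen, E. W. (2018). Non-uniqueness of stationary solutions in extremum seeking control. arXiv:1802.08520.

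Wang, H.-H., & Krstić, M. (2000). Extremum seeking for limit cycle minimization. *IEEE Transactions on Automatic Control*, 45, 2432–2436.

Watson, G. N. (1944). *A treatise on the theory of Bessel functions* (2nd ed.). Cambridge University Press.
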